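\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Om}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Q}{Q_\rho}
\newcommand{\Qp}{Q_\rho^\perp}
\newcommand{\yd}{\bar y_{*,\rho}}
\newcommand{\ud}{\bar u_{*,\rho}}
\newcommand{\yms}{\bar y^{ms}}
\newcommand{\ums}{\bar u^{ms}}
\begin{document}

\title[A Short Proof of an Error Estimate for Neumann Boundary Control]
{A Short Proof of the Brenner--Sung Error Estimate for Elliptic
Neumann Boundary Control Problems with Pointwise Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give a short proof of the abstract error estimate of Brenner and Sung
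for a linear-quadratic Neumann boundary control problem with pointwise
control constraints. The elliptic operator is symmetric and coercive and
may have rough coefficients. The discretization uses a conforming state
space, a boundary corrector and piecewise constant controls. The proof
needs neither a discrete optimality condition nor complementarity.
For the ideal (non-localized) orthogonal decomposition method, we also show
directly that the multiscale and fine mesh solutions with the same control
mesh differ by $O(H^2)$ in $L_2$, where $H$ is the coarse mesh size.
\end{abstract}
\maketitle

\section{Introduction}
Consider a bounded Lipschitz polyhedral domain $\Om$ in two or three
dimensions, and write $\G$ for its boundary. The inner products and norms
of $L_2(\Om)$ and $L_2(\G)$ will carry the subscripts $\Om$ and $\G$.
We are given $f,y_d\in L_2(\Om)$, bounds $\phi_1\leq\phi_2$ in $L_2(\G)$,
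a weight $\gamma\in(0,1]$, and the bilinear form
\[
 a(y,z)=(A\nabla y,\nabla z)_\Om+(\kappa y,z)_\Om .
\]
Here $A$ is a measurable symmetric matrix field with eigenvalues in an
interval $[\alpha,\beta]\subset(0,\infty)$, and $\kappa\in L_\infty(\Om)$
is nonnegative and not almost everywhere zero.

The optimal control problem (cf.~\cite{Troltzsch}) asks for the minimizer
$(\bar y,\bar u)$ of
\begin{equation}\label{eq:Cost}
 J(y,u)=\tfrac12\|y-y_d\|_\Om^2+\tfrac\gamma2\|u\|_\G^2
\end{equation}
over the set $\bK$ of pairs $(y,u)\in H^1(\Om)\times U_{ad}$ that satisfy
\begin{equation}\label{eq:State}
 a(y,z)=(f,z)_\Om+(u,z)_\G\qquad\forall\,z\in H^1(\Om),
\end{equation}
where $U_{ad}=\{u\in L_2(\G):\,\phi_1\leq u\leq\phi_2\}$.

\begin{remark}\label{rem:Constants}
The energy norm $\|v\|_a=a(v,v)^{1/2}$ is equivalent to the norm of
$H^1(\Om)$, and
\begin{equation}\label{eq:c}
 \|v\|_\Om\leq c\|v\|_a,\qquad \|v\|_\G\leq c\|v\|_a
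 \qquad\forall\,v\in H^1(\Om).
\end{equation}
The constant $c$ is determined by $\alpha^{-1}$ and by the constants in the
Poincar\'e--Friedrichs inequality
$\|v\|_{H^1(\Om)}^2\leq
C_{\rm PF}(\|\nabla v\|_\Om^2+\|\sqrt\kappa\, v\|_\Om^2)$
and the trace inequality $\|v\|_\G\leq C_{\rm Tr}\|v\|_{H^1(\Om)}$.
As in \cite{BS}, $C_{\rm PF}$ and $C_{\rm Tr}$ are regarded as fixed.
\end{remark}

Finite element error estimates for control constrained problems go back to
Falk \cite{Falk73}; for Neumann boundary control see, for instance,
\cite{CMT}. Following work on distributed control \cite{BGS}, Brenner and
Sung \cite[Theorem~4.1]{BS} bounded the error for the problem above in
terms of a Ritz projection, an $L_2$ projection and a boundary corrector.
Their estimate requires no regularity, so it covers standard and multiscale
methods alike. Their proof splits the error into four integrals and
applies the discrete variational inequality. It then handles the constraints
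through two Lagrange multipliers, their sign and complementarity
conditions, and a further splitting into eight integrals.

We prove the same theorem, under the same hypotheses, from two observations.
First, $2J$ is the squared distance to $(\bar y,\bar u)$ plus an affine
function. Comparing two values of $J$ therefore bounds the error, with no
discrete optimality condition and no splitting. Second, the discrete
optimal control is the elementwise average of an explicit function in
$U_{ad}$. Testing the continuous variational inequality with this one
function replaces the whole multiplier argument.

These devices have classical roots. Comparing values of a quadratic
functional is the usual argument for the Ritz method. Testing with an
admissible function close to the discrete solution is Falk's approach to
variational inequalities \cite{Falk74}; see \cite[Theorem~1]{BSS} for a
version with perturbed operators. From \cite{BS} we keep the choice of the
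comparison control and the use of the Ritz projection in
\eqref{eq:StateTerm} and \eqref{eq:AdjointTerm} below.

Sections~\ref{sec:Continuous} and \ref{sec:Discrete} set up the continuous
and discrete problems, and Section~\ref{sec:Analysis} contains the proof.
Section~\ref{sec:Rough}, which is independent of
Section~\ref{sec:Analysis}, gives a direct proof of a sharper form of the
estimate \cite[Theorem~6.4]{BS} for the ideal multiscale method.
Two extensions are noted in Section~\ref{sec:Conclusions}.

\section{The Continuous Problem}\label{sec:Continuous}
After $y$ is eliminated by \eqref{eq:State}, the cost is continuous and
strongly convex on the nonempty closed convex set $U_{ad}$. Hence
$(\bar y,\bar u)$ exists and is unique. Define the adjoint state
$\bar p\in H^1(\Om)$ by
\[
 a(z,\bar p)=(\bar y-y_d,z)_\Om\qquad\forall\,z\in H^1(\Om),
\]
and put $\lambda=\bar p+\gamma\bar u\in L_2(\G)$.
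Expanding the squares in \eqref{eq:Cost} gives, for every
$(y,u)\in H^1(\Om)\times L_2(\G)$,
\begin{equation}\label{eq:Expansion}
 J(y,u)=J(\bar y,\bar u)+a(y-\bar y,\bar p)+\gamma(\bar u,u-\bar u)_\G
 +\tfrac12\|y-\bar y\|_\Om^2+\tfrac\gamma2\|u-\bar u\|_\G^2 .
\end{equation}
On $\bK$ the two first order terms add up to $(\lambda,u-\bar u)_\G$, by
\eqref{eq:State}. Since $(\bar y,\bar u)$ minimizes $J$ over this convex
set,
\begin{equation}\label{eq:VI}
 (\lambda,u-\bar u)_\G\geq0\qquad\forall\,u\in U_{ad}.
\end{equation}

\begin{remark}\label{rem:Lambda}
The estimate in \cite{BS} is stated in terms of
\[
 \lambda_1=\max(\bar p+\gamma\phi_1,0)\quad\text{and}\quad
 \lambda_2=\min(\bar p+\gamma\phi_2,0).
\]
By \eqref{eq:VI}, $\bar u$ is the point of $U_{ad}$ nearest to
$-\bar p/\gamma$, namely $\max(\phi_1,\min(\phi_2,-\bar p/\gamma))$. Thus
\[
 \lambda=\max\big(\bar p+\gamma\phi_1,\min(\bar p+\gamma\phi_2,0)\big)
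 =\lambda_1+\lambda_2 .
\]
We use this only to put our final bound into the form given in \cite{BS}.
\end{remark}

\section{The Discrete Problem}\label{sec:Discrete}
The discretization is that of \cite{BS}. Let $W_\rho$ consist of the
piecewise constant functions on a triangulation $\cT_\rho$ of $\G$ with
mesh size $\rho$. The $L_2(\G)$ orthogonal projection $\Q$ onto $W_\rho$
takes elementwise averages, and we write $\Qp=I-\Q$. The discrete controls
range over
\[
 U_{ad}^\rho=\{v\in W_\rho:\,\Q\phi_1\leq v\leq \Q\phi_2\}.
\]
Averaging preserves inequalities, so $\Q\bar u\in U_{ad}^\rho$.

For the states, fix a finite dimensional space $V_*\subset H^1(\Om)$, and
let $R_*$ be the Ritz projection, i.e., the $a$-orthogonal projection of
$H^1(\Om)$ onto $V_*$. The corrector $B_*:L_2(\G)\to H^1(\Om)$ can be any
bounded linear operator such that
\begin{equation}\label{eq:Orthogonality}
 a(B_*u,z)=0\qquad\forall\,u\in L_2(\G),\ z\in V_* .
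\end{equation}
Its norm from $\|\cdot\|_\G$ to $\|\cdot\|_a$ is denoted by $\|B_*\|$.
Standard methods correspond to $B_*=0$. For $u\in L_2(\G)$, define
$y_f,G_*u\in V_*$ by
\[
 a(y_f,z)=(f,z)_\Om,\qquad a(G_*u,z)=(u,z)_\G\qquad\forall\,z\in V_* .
\]
The discrete state of $u$ is
\[
 y_*(u)=y_f+S_*u,\qquad\text{where}\quad S_*=G_*-B_* .
\]
The discrete solution $(\yd,\ud)$ is the minimizer of $J$ over
\[
 \bK_{*,\rho}=\{(y_*(v),v):\,v\in U_{ad}^\rho\}.
\]
It exists and is unique, again by strong convexity.

Equation \eqref{eq:State} gives $y_f+G_*\bar u=R_*\bar y$, and \eqref{eq:c}
gives $\|G_*u\|_a^2=(u,G_*u)_\G\leq c\|u\|_\G\|G_*u\|_a$. Hence
\begin{equation}\label{eq:S}
 y_*(\bar u)=R_*\bar y-B_*\bar u
 \qquad\text{and}\qquad
 \|S_*u\|_\Om\leq c(c+\|B_*\|)\|u\|_\G .
\end{equation}

It is noted in \cite[Remark~3.2]{BS} that $\Q$ maps $U_{ad}$ onto
$U_{ad}^\rho$, although surjectivity is not used in the proof there.
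We need it in a quantitative form.

\begin{lemma}\label{lem:Lift}
For every $v\in U_{ad}^\rho$ there is $\hat u\in U_{ad}$ such that
\[
 \Q\hat u=v\qquad\text{and}\qquad
 \|\Qp\hat u\|_\G^2\leq\|\Qp\phi_1\|_\G^2+\|\Qp\phi_2\|_\G^2 .
\]
\end{lemma}
\begin{proof}
Write $v=\theta \Q\phi_1+(1-\theta)\Q\phi_2$ with $\theta\in W_\rho$ and
$0\leq\theta\leq1$, and take
$\hat u=\theta\phi_1+(1-\theta)\phi_2\in U_{ad}$. Since $\theta$ is
constant on each element, we have $\Q\hat u=v$ and
$\Qp\hat u=\theta\Qp\phi_1+(1-\theta)\Qp\phi_2$. In particular,
$|\Qp\hat u|\leq\max(|\Qp\phi_1|,|\Qp\phi_2|)$ pointwise.
\end{proof}

\section{The Abstract Error Estimate}\label{sec:Analysis}
\begin{theorem}[{Brenner and Sung \cite[Theorem~4.1]{BS}}]\label{thm:Main}
In the setting above,
\begin{align*}
 &\|\bar y-\yd\|_\Om^2+\|\bar u-\ud\|_\G^2\\
 &\qquad\leq C_\flat\Big(\|\bar y-(R_*\bar y-B_*\bar u)\|_\Om^2
   +(1+\|B_*\|^2)\|\Qp\bar u\|_\G^2+\|\bar p-R_*\bar p\|_\G^2\\
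 &\qquad\qquad\quad+\|B_*\|^2\|\bar p-R_*\bar p\|_a^2
   +\sum_{i=1}^2\big(\|\Qp\lambda_i\|_\G^2+\|\Qp\phi_i\|_\G^2\big)\Big).
\end{align*}
One can take $C_\flat=8\gamma^{-2}(1+c^2)^2$, which under the convention of
Remark~\ref{rem:Constants} depends only on $\alpha^{-1}$ and $\gamma^{-1}$.
\end{theorem}
\begin{proof}
Set $w=\Q\bar u-\ud$ and
\[
 E^2=\|\bar y-\yd\|_\Om^2+\gamma\|\bar u-\ud\|_\G^2,\qquad
 \eta=\|\bar p-R_*\bar p\|_\G+\|B_*\|\,\|\bar p-R_*\bar p\|_a .
\]
Since $\Q\bar u\in U_{ad}^\rho$, we have
$J(\yd,\ud)\leq J(y_*(\Q\bar u),\Q\bar u)$. Expand both sides by
\eqref{eq:Expansion}. As $y_*(\Q\bar u)-\yd=S_*w$ and
$\gamma\bar u=\lambda-\bar p$, the result is
\begin{equation}\label{eq:Basic}
 E^2\leq\|\bar y-y_*(\Q\bar u)\|_\Om^2+\gamma\|\Qp\bar u\|_\G^2
 +2\big[a(S_*w,\bar p)-(w,\bar p)_\G\big]+2(\lambda,w)_\G .
\end{equation}

For the first term, $y_*(\Q\bar u)=y_*(\bar u)-S_*\Qp\bar u$ and
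\eqref{eq:S} give
\begin{equation}\label{eq:StateTerm}
 \|\bar y-y_*(\Q\bar u)\|_\Om^2\leq
 2\|\bar y-(R_*\bar y-B_*\bar u)\|_\Om^2
 +2c^2(c+\|B_*\|)^2\|\Qp\bar u\|_\G^2 .
\end{equation}

For the bracket, we use
$a(G_*w,\bar p)=a(G_*w,R_*\bar p)=(w,R_*\bar p)_\G$ and
\eqref{eq:Orthogonality}. Since $w=\Q(\bar u-\ud)$ satisfies
$\gamma\|w\|_\G^2\leq E^2$, we get
\begin{equation}\label{eq:AdjointTerm}
\begin{split}
 a(S_*w,\bar p)-(w,\bar p)_\G
 &=-(w,\bar p-R_*\bar p)_\G-a(B_*w,\bar p-R_*\bar p)\\
 &\leq\eta\|w\|_\G\leq\gamma^{-1}\eta^2+\tfrac14E^2 .
\end{split}
\end{equation}

For the last term, take $\hat u$ from Lemma~\ref{lem:Lift} with $v=\ud$.
Then $w=\Q(\bar u-\hat u)$, and $(\lambda,\bar u-\hat u)_\G\leq0$ by
\eqref{eq:VI}. Hence
\begin{equation}\label{eq:ConstraintTerm}
\begin{split}
 (\lambda,w)_\G
 &=(\lambda,\bar u-\hat u)_\G-(\Qp\lambda,\Qp\bar u-\Qp\hat u)_\G\\
 &\leq\|\Qp\lambda\|_\G^2+\tfrac12\|\Qp\bar u\|_\G^2
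   +\tfrac12\|\Qp\hat u\|_\G^2 .
\end{split}
\end{equation}

Inserting \eqref{eq:StateTerm}--\eqref{eq:ConstraintTerm} into
\eqref{eq:Basic} and using $\gamma\leq1$, we arrive at
\begin{equation}\label{eq:Explicit}
\begin{split}
 E^2&\leq4\|\bar y-(R_*\bar y-B_*\bar u)\|_\Om^2
   +4\big(1+c^2(c+\|B_*\|)^2\big)\|\Qp\bar u\|_\G^2\\
 &\qquad+4\gamma^{-1}\eta^2+4\|\Qp\lambda\|_\G^2+2\|\Qp\hat u\|_\G^2 .
\end{split}
\end{equation}
The left-hand side in the theorem is at most $\gamma^{-1}E^2$, and
$1+c^2(c+\|B_*\|)^2\leq(1+c^2)^2(1+\|B_*\|^2)$. It remains to bound
$\|\Qp\hat u\|_\G$ by Lemma~\ref{lem:Lift} and to apply
$(s+t)^2\leq2s^2+2t^2$ to $\eta$ and to
$\Qp\lambda=\Qp\lambda_1+\Qp\lambda_2$.
\end{proof}

\section{A Multiscale Method for Problems with Rough Coefficients}
\label{sec:Rough}
The applications of Theorem~\ref{thm:Main} in
\cite[Sections~5 and 6]{BS} are unaffected by the change of proof.
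The one to the ideal multiscale method, however, can be obtained more simply
without the theorem.

Let $V_h$ be the $P_1$ finite element space on a refinement of a
triangulation $\cT_H$ of $\Om$ with mesh size $H$. Let $W_h$ be the kernel
in $V_h$ of a quasi-interpolation operator $I_H$ that satisfies
\[
 \|z-I_Hz\|_{L_2(T)}\leq CH\|\nabla z\|_{L_2(\omega_T)}
 \qquad\forall\,z\in V_h,\ T\in\cT_H,
\]
where $\omega_T$ is the union of the elements that meet $T$ and $C$ depends
only on the shape regularity of $\cT_H$. Summing the squares over $T$ gives
\begin{equation}\label{eq:Kernel}
 \|z\|_\Om\leq C_IH\|z\|_a\qquad\forall\,z\in W_h,
\end{equation}
with $C_I$ depending only on $\alpha^{-1}$ and the shape regularity.

In the ideal method of Henning and M{\aa}lqvist \cite{HM}, $V_*$ is the
$a$-orthogonal complement of $W_h$ in $V_h$, and $B_*u\in W_h$ solves
\[
 a(B_*u,z)=-(u,z)_\G\qquad\forall\,z\in W_h .
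\]
Denote the corresponding discrete solution by $(\yms,\ums)$. For the fine
mesh method ($V_*=V_h$, $B_*=0$) with the same $\cT_\rho$, denote the
discrete state of $u$ by $y_h(u)$, the feasible set by $\bK_{h,\rho}$, and
the solution by $(\bar y_{h,\rho},\bar u_{h,\rho})$.

\begin{theorem}\label{thm:MS}
The solution of the ideal multiscale method satisfies
\[
 \big(\|\bar y_{h,\rho}-\yms\|_\Om^2
 +\gamma\|\bar u_{h,\rho}-\ums\|_\G^2\big)^{1/2}\leq C_I^2H^2\|f\|_\Om .
\]
\end{theorem}
\begin{proof}
We begin as in the proof of \cite[Theorem~3.4]{HM}. Let $r\in W_h$ solve
$a(r,z)=(f,z)_\Om$ for all $z\in W_h$. By \eqref{eq:Kernel},
$\|r\|_\Om^2\leq C_I^2H^2(f,r)_\Om$, so that
$\|r\|_\Om\leq C_I^2H^2\|f\|_\Om$. Testing separately with $V_*$ and with
$W_h$ shows that the multiscale state satisfies
\[
 y_*(u)+r=y_h(u)\qquad\forall\,u\in L_2(\G).
\]

Thus the multiscale feasible set is the translate $\bK_{h,\rho}-t$, where
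$t=(r,0)$. Equip $L_2(\Om)\times L_2(\G)$ with the Hilbert norm given by
$\|(y,u)\|^2=\|y\|_\Om^2+\gamma\|u\|_\G^2$. Let $P$ be the nearest point
projection onto the closed convex set $\bK_{h,\rho}$, and let $b=(y_d,0)$.
Since $2J$ is the squared distance to $b$,
\[
 (\bar y_{h,\rho},\bar u_{h,\rho})=P(b)\qquad\text{and}\qquad
 (\yms,\ums)=P(b+t)-t .
\]
The difference of these two pairs is $t-e$, where $e=P(b+t)-P(b)$.
Adding the variational inequalities of the two projections gives
$\|e\|^2\leq\langle t,e\rangle$, and hence
$\|t-e\|\leq\|t\|=\|r\|_\Om$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:MS} and the triangle inequality,
\begin{align*}
 \|\bar y-\yms\|_\Om+\|\bar u-\ums\|_\G
 &\leq\|\bar y-\bar y_{h,\rho}\|_\Om+\|\bar u-\bar u_{h,\rho}\|_\G\\
 &\qquad+(1+\gamma^{-1})^{1/2}C_I^2H^2\|f\|_\Om .
\end{align*}
Since $H\leq\operatorname{diam}\Om$, this implies \cite[Theorem~6.4]{BS}.
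That theorem assumes $\phi_1,\phi_2\in H^{1/2}(\G)$, includes the fine mesh
error of the adjoint state on the right-hand side, and has
$H+\rho^{1/2}$ in place of $H^2$. The translation argument relies on exact
correctors, and Theorem~\ref{thm:MS} makes no claim about the localized
method.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
The proof of Theorem~\ref{thm:Main} uses the optimality of $(\yd,\ud)$ only
in one comparison of costs. Consequently \eqref{eq:Explicit} holds for any
pair in $\bK_{*,\rho}$ whose cost is within $\varepsilon$ of the discrete
minimum, provided that $4\varepsilon$ is added to the right-hand side.

The pointwise form of the constraints enters the derivation of
\eqref{eq:Explicit} only through the identity $U_{ad}^\rho=\Q U_{ad}$.
Hence \eqref{eq:Explicit} also holds for any nonempty closed convex set
$U_{ad}\subset L_2(\G)$ and any orthogonal projection $\Q$, provided that
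$\Q U_{ad}$ is closed and is taken as the set of discrete controls.
Here $\hat u$ can be any element of $U_{ad}$ with $\Q\hat u=\ud$.
The choice $\Q=I$ is the variational discretization of Hinze \cite{Hinze},
for which all the terms containing $\Qp$ vanish.

\end{document}
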